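# Aligned Prior Constraints Are Subadditive at Every Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programs for linear inverse problems often combine several priors. Zhang, Liu and Lei showed that the statistical dimension is subadditive over priors whose normal cones make only acute angles with one another. This locates the center of the phase transition. We ask whether the whole success curve obeys the same rule, and we prove that it does. Every Grassmann angle of a sum of pairwise acute convex cones is at most the corresponding angle of their orthogonal product. Hence the number of Gaussian measurements saved by $k+1$ aligned priors is stochastically dominated by the sum of independent copies of their individual savings, plus $k$ fair coin flips. There is no error term, and equality holds exactly for orthogonal cones. For obtuse cones the reverse ordering is false, and we prove a substitute for generating functions. The main tool is Schläfli's differential formula. We apply the results to norm and box constraints, Gaussian random polytopes, and mixed volumes.

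## I. Introduction

A linear inverse problem asks for a structured signal given fewer linear measurements than unknowns. The usual decoder minimizes a convex function that promotes the structure, and further knowledge about the signal enters through constraints. It is natural to ask how many measurements each constraint is worth.

For one prior and Gaussian measurements, much is known. Donoho and Tanner [2] located the phase transition of $\ell_1$ minimization, and Chandrasekaran *et al.* [3] gave sufficient conditions for general norms. Amelunxen *et al.* [4] showed that the transition occurs at the statistical dimension of the descent cone, which is the mean of its conic intrinsic volumes. Later work describes the distribution around this mean, through concentration [5], central limit theorems [6], log-concavity [7], and comparison with circular cones [8].

For several priors, lower bounds on the number of measurements appear in [9], [10]. Zhang, Liu and Lei [1] placed the transition at the statistical dimension $\delta$ of an intersection of descent cones. They also found a sign rule [1, Fact 1]. If $\langle a,b\rangle\ge0$ for all $a\in K_0$ and $b\in K_1$, then
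$$\delta(K_0+K_1)\le\delta(K_0)+\delta(K_1),\tag{1}$$
and the inequality is reversed if all the inner products are nonpositive. They deduced that adding an $\ell_2$ norm constraint to norm minimization lowers the statistical dimension by at most $1/2$ [1, Proposition 3].

However, (1) compares only means. It does not give a sharp comparison of success probabilities at a given number of measurements, either inside the transition window or in the tails. The standard tools do not fill this gap. The kinematic formula [4], [11] is exact, but only for randomly rotated cones. Slepian's inequality [12] handles a single Grassmann angle, and its direct analogue for the others is false (Section VI-C). The conic comparison inequalities of Amelunxen and Lotz [13] concern moments.

In this paper, we show that (1) is the average of an inequality valid at every number of measurements. For example, let $p_0(m)$ and $p(m)$ be the success probabilities of norm minimization from $m$ measurements, without and with the $\ell_2$ constraint. Then, in every dimension,
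$$p_0(m)\le p(m)\le\tfrac12\big(p_0(m)+p_0(m+1)\big),$$
and the weight $1/2$ is optimal. To our knowledge, the general comparison is new even for a family of rays.

The proof deforms the product of the cones into their sum. Every face loses solid angle along the way, and Schläfli's formula transfers this loss to the Grassmann angles. The variation formula we use belongs to the family of higher Schläfli formulas [14], [15], and we claim no novelty for it. Alexander [16] earlier used Schläfli's formula to prove monotonicity of mean width.

Section II states the problem, and Section III collects the tools. Section IV presents the main results, Section V applies them, and Section VI shows their limits by exact examples. Section VII concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. The Convex Program

We observe $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$ has independent standard normal entries. Let $f_0,\dots,f_k$ be proper convex functions that are finite at $x^\star$. As in [1], consider
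$$\min f_0(x)\quad\text{s.t.}\quad y=Ax,\quad f_i(x)\le f_i(x^\star),\ \ i=1,\dots,k.\tag{2}$$
The program *succeeds* if $x^\star$ is its unique solution. Define the descent cones and normal cones
$$D_i=\{d:\ f_i(x^\star+td)\le f_i(x^\star)\text{ for some }t>0\},\qquad N_i=D_i^\circ .$$
By [1, Lemma 1 and Appendix B], success is equivalent to $\mathcal C\cap\operatorname{null}(A)=\{0\}$, where $\mathcal C=\bigcap_iD_i$ is the prior restricted cone.

### B. The Saving of a Program

Reveal the rows of $A$ one at a time, and let $M\le n$ be the least number of rows for which (2) succeeds. We call $S=n-M$ the *saving*. The success probability is
$$p(m)=\mathbb P\{S\ge n-m\}.$$
Let $S_i$ and $p_i$ be the same quantities for the single-prior program $\min f_i(x)$ s.t. $y=Ax$. Note that $p_i(m)=1$ for $m\ge n$. Our goal is to bound the law of $S$ using only the laws of $S_0,\dots,S_k$.

## III. Preliminaries

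### A. Acute and Obtuse Cones

Convex cones $K_0,\dots,K_k$ are *pairwise acute* if $\langle a,b\rangle\ge0$ whenever $a$ and $b$ belong to cones with different indices. They are *pairwise obtuse* if all these inner products are nonpositive. Pairwise acute cones satisfy
$$\Big\|\sum_ia_i\Big\|^2\ge\sum_i\|a_i\|^2\qquad(a_i\in K_i).\tag{3}$$
In particular, their sum is closed if each of them is closed. We call the priors in (2) *aligned* if $N_0,\dots,N_k$ are pairwise acute.

### B. Intrinsic Volumes and Grassmann Angles

The solid angle $\beta(F)$ of a polyhedral cone $F$ is its standard Gaussian measure within its span. A face $F$ of a polyhedral cone $K$ has normal cone $N(F,K)=K^\circ\cap F^\perp$ and external angle $\gamma(F,K)=\beta(N(F,K))$. The intrinsic volumes and their half-tails are
$$v_j(K)=\sum_{\dim F=j}\beta(F)\gamma(F,K),\qquad h_j(K)=\sum_{i\ge0}v_{j+2i}(K),$$
for all integers $j$.

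**Fact 1** ([4, Section 5], [5], [17]). *The $v_j$ extend to all closed convex cones $K\subseteq\mathbb R^n$. They are continuous for the Hausdorff distance between intersections with the unit sphere, and they do not depend on the ambient space. They are the law of a random variable $V(K)$ with mean $\delta(K)$. Moreover:*

1. *$v_j(K^\circ)=v_{n-j}(K)$.*
2. *$V(K\times K')$ has the law of the sum of independent copies of $V(K)$ and $V(K')$.*
3. *If $K$ is not a subspace, then $h_j(K)=1/2$ for all $j\le1$.*
4. *$\|\Pi_Kg\|^2$ is a chi-squared mixture with $V(K)$ degrees of freedom.*

**Fact 2** (Crofton formula [4, (5.10)], [18, Proposition 5.5]). *If $C\subseteq\mathbb R^n$ is a convex cone whose closure is not a subspace, then*
$$\mathbb P\{\operatorname{null}(A)\cap C\ne\{0\}\}=2h_{m+1}(\overline C)\qquad(0\le m\le n).$$

These probabilities are the *Grassmann angles* of $C$.

### C. Schläfli's Formula

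Let $T_t$ be a smooth family of invertible linear maps, and write $F_t=T_tF$. If $F$ is a face of codimension two in $G$, let $\theta_{FG}(t)$ be the interior dihedral angle of $G_t$ along $F_t$.

**Fact 3** (Schläfli; see [19]). *If $G$ is a polyhedral cone, then*
$$\frac{d}{dt}\beta(G_t)=\frac1{2\pi}\sum_F\beta(F_t)\,\theta_{FG}'(t).\tag{4}$$
*If $G$ is a polytope, then $\sum_F\operatorname{vol}(F_t)\,\theta'_{FG}(t)=0$. Both sums run over the faces of codimension two in $G$.*

For pointed cones, (4) is the spherical Schläfli formula divided by the volume of the sphere. The general case follows by factoring out the lineality space.

### D. Notations

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_K$ is the projection onto $K$, and $g$ is a standard Gaussian vector. We write $X\le_{\rm st}Y$ if $\mathbb P\{X\ge j\}\le\mathbb P\{Y\ge j\}$ for every $j$.

## IV. Main Results

We first study half-tails under linear maps. We then treat sums of acute cones, aligned priors, and obtuse cones.

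### A. Grassmann Angles under Linear Maps

In the derivative of a half-tail, the changes of the external angles cancel.

**Proposition 1** (Variation formula). *For a polyhedral cone $K$ and every integer $j$,*
$$\frac d{dt}h_j(K_t)=\sum_{\dim F=j}\gamma(F_t,K_t)\,\frac d{dt}\beta(F_t),$$
*where $F$ runs over the faces of $K$.*

*Proof.* See Appendix A. ∎

Thus $h_j$ decreases when all $j$-dimensional faces shrink. The next result gives a condition under which they do.

**Proposition 2** (Comparison under a linear map). *Let $K\subseteq\mathbb R^d$ be a polyhedral cone, $T:\mathbb R^d\to\mathbb R^n$ a linear map, and $j$ an integer. Assume that*

1. *$\|Tx\|\ge\|x\|$ for all $x\in K$;*
2. *$\sum_{l=1}^j\|Te_l\|^2\le j$ whenever $e_1,\dots,e_j$ is an orthonormal basis of the span of a $j$-dimensional face of $K$.*

*Then $h_j(TK)\le h_j(K)$.*

*Proof.* See Appendix B. ∎

### B. Sums of Acute Cones

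**Theorem 1** (Acute sums are dominated by products). *Let $K_0,\dots,K_k\subseteq\mathbb R^n$ be pairwise acute closed convex cones. Then, for every integer $j$,*
$$h_j(K_0+\dots+K_k)\le h_j(K_0\times\dots\times K_k).\tag{5}$$
*In particular, with independent summands on the right,*
$$V(K_0+\dots+K_k)\le_{\rm st}V(K_0)+\dots+V(K_k).\tag{6}$$
*Equality holds in (5) for all $j$ if and only if the cones are mutually orthogonal.*

*Proof.* See Appendix B. ∎

**Remark 1.** Taking means in (6) gives (1). The case $j=2$ of (5) follows from Slepian's inequality.

### C. Phase Transition of Programs with Aligned Priors

Two lemmas connect Theorem 1 with program (2).

**Lemma 1** (Law of the saving). *If $N=\mathcal C^\circ$ is not a subspace, then $\mathbb P\{S\ge j\}=2h_{j+1}(N)$ for every integer $j$. Moreover, $V(N)$ has the law of $S+\varepsilon$, where $\varepsilon$ is an independent fair coin with values in $\{0,1\}$.*

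**Lemma 2** (Aligned priors need no constraint qualification). *If the priors are aligned, then $\mathcal C^\circ=N_0+\dots+N_k$. This sum is a subspace only if every $N_i$ is a subspace.*

**Theorem 2** (Subadditivity of savings). *Suppose that the priors in (2) are aligned and that no $N_i$ is a subspace. Take $S_0,\dots,S_k$ and $B\sim\operatorname{Bin}(k,1/2)$ independent. Then*
$$S\le_{\rm st}S_0+\dots+S_k+B.\tag{7}$$
*The two sides have the same law if and only if the $N_i$ are mutually orthogonal. In terms of success probabilities,*
$$p_0(m)\le p(m)\le\mathbb E\,p_0\big(m+V(N_1)+\dots+V(N_k)\big)\qquad(0\le m\le n),\tag{8}$$
*where the $V(N_i)$ are independent.*

*Proof of Lemmas 1, 2 and Theorem 2.* See Appendix C. ∎

**Remark 2.** Suppose that the descent cones are rotated independently and uniformly at random. By the kinematic formula [4], [11], the saving then has the law of the right side of (7), truncated at $n$. So aligned priors never do better than the same priors in random relative position, at any $m$.

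### D. Sums of Obtuse Cones

For obtuse cones, the reverse of (6) is false (Section VI-B). Its consequence for exponential lower-tail bounds remains true.

**Theorem 3** (Obtuse sums). *Let $K_0,\dots,K_k$ be pairwise obtuse closed convex cones, and let $K$ be the closure of their sum. Then*
$$\mathbb E\,z^{V(K)}\le\prod_{i=0}^k\mathbb E\,z^{V(K_i)}\qquad(0<z\le1).\tag{9}$$
*Suppose now that the $N_i$ are pairwise obtuse, none is a subspace, and $\bigcap_i\operatorname{ri}(D_i)\neq\emptyset$. Then, with $S_i$ and $B$ as in Theorem 2,*
$$1-p(m)\le\inf_{0<z\le1}z^{m+1-n}\,\mathbb E\,z^{S_0+\dots+S_k+B}.$$

*Proof.* See Appendix D. ∎

## V. Examples and Applications

The proofs for this section are in Appendix E.

### A. Linear Inverse Problems with an $\ell_2$ Norm Constraint

**Corollary 1.** *Let $f_0$ be a norm and $x^\star\ne0$, and let the only prior constraint be $\|x\|\le\|x^\star\|$. Then*
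$$0\le p(m)-p_0(m)\le\tfrac12\big(p_0(m+1)-p_0(m)\big)\qquad(0\le m\le n).\tag{10}$$
*For every $n\geq2$, the factor $1/2$ is the best possible over all norms.*

**Remark 3.** Summing (10) over $m$ recovers [1, Proposition 3]. The termwise bound also gives $p(m)\le p_0(m+1)$, however small these probabilities are. One more measurement is always at least as useful as the $\ell_2$ constraint.

### B. Linear Inverse Problems with $\ell_q$ and Box Constraints

**Corollary 2.** *Let $f_0$ be a norm invariant under changes of coordinate signs, such as $\ell_1$, and let $x^\star\neq0$. Impose $\|x\|_q\le\|x^\star\|_q$ for $r$ exponents $q\in(1,\infty)$, together with $\|x\|_\infty\le\|x^\star\|_\infty$. If exactly $s$ entries of $x^\star$ have maximal modulus, then*
$$p_0(m)\le p(m)\le\mathbb E\,p_0\big(m+\operatorname{Bin}(r+s,1/2)\big).$$

### C. Absorption Probabilities of Gaussian Polytopes

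Theorem 1 also extends the decoupling form of Slepian's inequality from the line to $\mathbb R^m$.

**Corollary 3.** *Let $X_1,\dots,X_r$ be centered, jointly Gaussian vectors in $\mathbb R^m$ with $\mathbb E X_aX_b^T=\sigma_{ab}I_m$. Partition them into groups, and assume that $\sigma_{ab}\ge0$ for vectors in different groups. Let $X_1',\dots,X_r'$ have the same law within each group, with the groups independent. Then*
$$\mathbb P\{0\in\operatorname{int}\operatorname{conv}(X_1,\dots,X_r)\}\le\mathbb P\{0\in\operatorname{int}\operatorname{conv}(X'_1,\dots,X'_r)\}.$$

In particular, if all $\sigma_{ab}\ge0$ and all $\sigma_{aa}>0$, the left side is at most Wendel's value $\mathbb P\{\operatorname{Bin}(r-1,1/2)\ge m\}$ [20].

### D. Mixed Volumes

The same deformation works for convex bodies, where no sign condition is needed. Let $\mathcal V_j$ be the Euclidean intrinsic volumes. For convex bodies $P_0,\dots,P_k\subseteq\mathbb R^n$ and $\lambda_i>0$, expand
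$$\mathcal V_j\Big(\sum_i\lambda_iP_i\Big)=\sum_{|\alpha|=j}w_\alpha\lambda^\alpha .$$

**Corollary 4.** *Every coefficient satisfies $w_\alpha\le\prod_i\mathcal V_{\alpha_i}(P_i)$. For $j=n$, this bounds the mixed volume:*
$$\binom{n}{\alpha_0,\dots,\alpha_k}\operatorname{MV}(P_0[\alpha_0],\dots,P_k[\alpha_k])\le\prod_i\mathcal V_{\alpha_i}(P_i).$$

**Remark 4.** The last inequality goes back to Betke and Weil [21], who proved the planar case. Böröczky and Hug proved the case $\alpha=(1,n-1)$ [22], and studied the general conjecture for zonoids [23]. We include it as a by-product. We do not know whether it has since been settled elsewhere, and we make no priority claim for it.

## VI. Exact Examples

A planar wedge of angle $\theta\le\pi$ has $(v_0,v_1,v_2)=(\frac12-\frac\theta{2\pi},\frac12,\frac\theta{2\pi})$. Small examples therefore suffice to test the hypotheses.

### A. Acuteness Cannot Be Dropped

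For two rays at angle $\theta<\pi$, inequality (5) with $j=2$ reads $\theta/(2\pi)\le1/4$. It fails for every obtuse angle.

### B. Obtuse Sums Need Not Be Stochastically Ordered

Let $K_0\subset\mathbb R^2$ be the wedge of polar angles $[0,\pi/4]$, and let $K_1$ be the ray of polar angle $3\pi/4$. These cones are obtuse, and their intrinsic volumes are as follows.

| | $v_0$ | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|---|
| $K_0+K_1$ | $2/16$ | $8/16$ | $6/16$ | $0$ |
| $K_0\times K_1$ | $3/16$ | $7/16$ | $5/16$ | $1/16$ |

The two laws differ and have the same mean, so neither dominates the other.

### C. There Is No Monotonicity in a Single Covariance

In Corollary 3, take $m=2$, $r=3$, unit variances, and $\sigma_{12}=\sigma_{23}=1/\sqrt2$. If $\sigma_{13}=0$, then $X_2=(X_1+X_3)/\sqrt2$, and the absorption probability is zero. If $\sigma_{13}=1/2$, the matrix $(\sigma_{ab})$ has determinant $1/4$, and the probability is positive. So increasing one covariance can increase the absorption probability, which is impossible for $m=1$.

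## VII. Conclusion

We showed that the subadditivity of aligned priors governs the entire phase transition, and we identified the equality cases. The result gives finite-sample bounds on the worth of common constraints. For obtuse priors we obtained only a generating function inequality. We do not know whether $\mathbb E\,\phi(V(K))\ge\mathbb E\,\phi(\sum_iV(K_i))$ holds in that case for every increasing concave $\phi$.

## Appendix A: Proof of Proposition 1

The faces of $K_t$ are the cones $F_t$, and $N(F_t,K_t)=T_t^{-T}N(F,K)$. Hence Fact 3 applies to both the faces and their normal cones.

Fix a face $F$. The faces of codimension two in $N(F,K)$ are the cones $N(G,K)$, where $G\supset F$ is a face with $\dim G=\dim F+2$. The span of $N(G,K)$ is $G^\perp$. So the tangent cone of $N(F,K)$ along this face is
$$N(F,K)+G^\perp=\big((K+\operatorname{span}F)\cap\operatorname{span}G\big)^\circ=(G+\operatorname{span}F)^\circ .$$
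The cone $G+\operatorname{span}F$ is the orthogonal sum of $\operatorname{span}F$ and a planar wedge of angle $\theta_{FG}$. Its polar therefore has dihedral angle $\pi-\theta_{FG}$. The same holds at every $t$, so (4) gives
$$\frac d{dt}\gamma(F_t,K_t)=-\frac1{2\pi}\sum_{\substack{G\supset F\\ \dim G=\dim F+2}}\gamma(G_t,K_t)\,\theta'_{FG}(t).\tag{11}$$

Put $c_j=\sum_{\dim G=j}\gamma(G_t,K_t)\frac d{dt}\beta(G_t)$. Multiply (11) by $\beta(F_t)$, sum over $F$, and apply (4) to each $G$:
$$\sum_{\dim F=j}\beta(F_t)\frac d{dt}\gamma(F_t,K_t)=-\sum_{\dim G=j+2}\gamma(G_t,K_t)\,\frac1{2\pi}\sum_{\substack{F\subset G\\\dim F=j}}\beta(F_t)\theta'_{FG}(t)=-c_{j+2}.$$
By the product rule, $\frac d{dt}v_j(K_t)=c_j-c_{j+2}$. This also holds for $j<0$, since $c_j=0$ for $j\le1$. Summing over $j,j+2,\dots$ gives $\frac d{dt}h_j(K_t)=c_j$. ∎

## Appendix B: Proofs of Proposition 2 and Theorem 1

### A. Proof of Proposition 2

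We may assume $K\ne\{0\}$. Put
$$H=T^TT-I,\qquad T_t=(I+tH)^{1/2}\quad(0\le t\le1).$$
Since $H\succeq-I$, the maps $T_t$ are smooth and invertible on $[0,1)$.

*The faces shrink.* Let $F$ be a face of dimension $j\geq1$, and let $H_F$ be the compression of $H$ to $\operatorname{span}F$. A change of variables gives
$$\beta(F_t)=\frac{J_F(t)}{(2\pi)^{j/2}}\int_F e^{-(\|x\|^2+t\langle x,Hx\rangle)/2}\,dx,\qquad J_F(t)=\det(I+tH_F)^{1/2}.\tag{12}$$
By the first assumption, $\langle x,Hx\rangle\ge0$ on $F$, so the integral is nonincreasing in $t$.

The function $\log J_F$ is concave on $[0,1)$. Its derivative at zero is $\frac12\operatorname{tr}H_F$, which is nonpositive by the second assumption. Hence $J_F$ is also nonincreasing, and so is $\beta(F_t)$.

Proposition 1 now gives $h_j(T_tK)\le h_j(K)$ for $t<1$. For $j\le0$, its right side vanishes and the same conclusion holds.

*The endpoint.* We have $\|T_tx\|\ge\|x\|$ for all $x\in K$ and $t\in[0,1]$. So as $t\to1$, the vector $T_tx/\|T_tx\|$ converges to $T_1x/\|T_1x\|$, uniformly over unit vectors $x\in K$. Thus $T_tK\to T_1K$ in the Hausdorff distance.

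Finally, $\|T_1x\|=\|Tx\|$ for all $x$, so $T_1K$ and $TK$ are isometric. Continuity of $h_j$ completes the proof. ∎

### B. Proof of Theorem 1

*Polyhedral cones.* Let $K=K_0\times\dots\times K_k$ and
$$T(x_0,\dots,x_k)=x_0+\dots+x_k.\tag{13}$$
The first assumption of Proposition 2 is (3).

Every face of $K$ is a product of faces of the $K_i$. Its span therefore has an orthonormal basis whose vectors each lie in a single factor. Each such vector satisfies $\|Te_l\|=1$. The sum $\sum_l\|Te_l\|^2$ does not depend on the orthonormal basis, so the second assumption holds with equality. This proves (5).

*General cones.* Choose increasing sequences of polyhedral subcones whose unions are dense in the $K_i$. These subcones are pairwise acute. Their products and sums increase to dense subsets of the closed cones $\prod_iK_i$ and $\sum_iK_i$. By compactness of the sphere, both converge in the Hausdorff distance, so (5) passes to the limit.

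Inequality (6) follows from (5), Fact 1(2), and the identity $\mathbb P\{V\ge j\}=h_j+h_{j+1}$.

*Equality.* If the cones are mutually orthogonal, their sum and product are isometric.

Conversely, suppose that equality holds for all $j$, and write $K^+=\sum_iK_i$. Then $\delta(K^+)=\sum_i\delta(K_i)$. For any closed convex cone $C$,
$$\|\Pi_Cu\|^2=\max_{x\in C}\big(2\langle u,x\rangle-\|x\|^2\big).\tag{14}$$
Together with (3), this gives $\|\Pi_{K^+}u\|^2\le\sum_i\|\Pi_{K_i}u\|^2$ for every $u$. The two sides are continuous and have equal Gaussian means, so they coincide everywhere.

Take $u\in K_i$. The left side and the $i$th term on the right both equal $\|u\|^2$. Hence $\Pi_{K_l}u=0$, that is, $u\in K_l^\circ$, for every $l\ne i$. Combined with acuteness, this gives $u\perp K_l$. ∎

## Appendix C: Proofs of Lemmas 1, 2 and Theorem 2

### A. Proof of Lemma 1

For $0\le j\le n$, Fact 2 and Fact 1(1) give
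$$\mathbb P\{S\ge j\}=1-2h_{n-j+1}(\overline{\mathcal C})=1-2\sum_{i\ge0}v_{j-1-2i}(N)=2h_{j+1}(N).$$
The last step uses Fact 1(3). Both sides equal $1$ for $j<0$ and $0$ for $j>n$. Finally,
$$\mathbb P\{S+\varepsilon\ge j\}=h_j(N)+h_{j+1}(N)=\mathbb P\{V(N)\ge j\}.\qquad∎$$

### B. Proof of Lemma 2

Suppose that $\bigcap_i\operatorname{ri}(D_i)=\emptyset$. Then $D_0\times\dots\times D_k$ and the diagonal subspace $\{(d,\dots,d)\}$ have disjoint relative interiors, so a hyperplane separates them [24, Theorem 11.3]. Both sets contain the origin, so the hyperplane does too.

A suitably oriented normal vector $(a_0,\dots,a_k)\ne0$ then satisfies $a_i\in N_i$ and $\sum_ia_i=0$. This contradicts (3). Hence the relative interiors meet, and [1, Lemma 2] gives $\mathcal C^\circ=\sum_iN_i$.

Suppose that this sum is a subspace, and let $a\in N_i$. Write $-a=\sum_lb_l$ with $b_l\in N_l$. Applying (3) to $(a+b_i)+\sum_{l\ne i}b_l=0$ gives $-a=b_i\in N_i$. So $N_i$ is a subspace. ∎

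### C. Proof of Theorem 2

Let $W=V(N_1)+\dots+V(N_k)$, with summands independent of each other and of $S_0$. By Lemmas 1 and 2, Theorem 1, and Fact 1(2),
$$\mathbb P\{S\ge j\}\le2h_{j+1}(N_0\times\dots\times N_k)=\sum_l\mathbb P\{W=l\}\,2h_{j+1-l}(N_0)=\mathbb P\{S_0+W\ge j\}.$$
By Lemma 1, $W$ has the law of $S_1+\dots+S_k+B$. This proves (7), and the equality case follows from Theorem 1.

Taking $j=n-m$ gives the upper bound in (8). The lower bound holds because $\mathcal C\subseteq D_0$. ∎

## Appendix D: Proof of Theorem 3

The closure of $K_0+\dots+K_{k-1}$ is obtuse to $K_k$. By induction, it suffices to prove (9) for two cones.

Write $z=(1+2\xi)^{-1/2}$ with $\xi\ge0$. By Fact 1(4), $\mathbb Ez^{V(C)}=\mathbb Ee^{-\xi\|\Pi_Cg\|^2}$ for every closed convex cone $C$. Substituting $x=\Pi_{K_0}u+\Pi_{K_1}u$ in (14), as in the proof of (1) in [1], gives
$$\|\Pi_Ku\|^2\ge\|\Pi_{K_0}u\|^2+\|\Pi_{K_1}u\|^2 .$$
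Put $\varphi_i(u)=e^{-\xi\|\Pi_{K_i}u\|^2}$. Then $\mathbb Ez^{V(K)}\le\mathbb E[\varphi_0(g)\varphi_1(g)]$.

The gradient $\nabla\varphi_i(u)=-2\xi\varphi_i(u)\Pi_{K_i}u$ is bounded, continuous, and lies in $-K_i$. Let $g'$ be an independent copy of $g$. The Gaussian covariance identity [25] gives
$$\operatorname{Cov}(\varphi_0(g),\varphi_1(g))=\int_0^1\mathbb E\big\langle\nabla\varphi_0(g),\nabla\varphi_1(\rho g+\sqrt{1-\rho^2}\,g')\big\rangle\,d\rho\le0 .$$
This proves (9).

For the second claim, [1, Lemma 2] gives $\mathcal C^\circ=\sum_iN_i$. This cone is not a subspace. Otherwise $0\in\operatorname{ri}(\mathcal C)=\bigcap_i\operatorname{ri}(D_i)$, and every $D_i$ would be a subspace.

Lemma 1 gives $\mathbb Ez^{V(\mathcal C^\circ)}=\frac{1+z}2\,\mathbb Ez^S$, and likewise for each single prior. So (9) becomes $\mathbb Ez^S\le\mathbb Ez^{S_0+\dots+S_k+B}$. Apply Markov's inequality to the failure event $\{S\le n-m-1\}$. ∎

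## Appendix E: Proofs of the Corollaries

### A. Proof of Corollary 1

The cone $N_0$ is generated by $\partial f_0(x^\star)$, and every subgradient $a$ satisfies $\langle a,x^\star\rangle=f_0(x^\star)>0$. Thus $N_0$ is not a subspace, and it is acute to the ray $N_1=\mathbb R_+x^\star$. Since $V(N_1)$ is a fair coin, (8) gives (10).

For sharpness, let $\|x^\star\|=1$, and choose a unit vector $w\perp x^\star$. For $\eta>0$, consider the norm
$$f_0(x)=\max\big\{|\langle x^\star+w/\eta,\,x\rangle|,\ \|x\|/2\big\}.$$
Here $N_0$ is the ray through $w+\eta x^\star$, so $p_0(n-1)=0$ and $p_0(n)=1$. As $\eta\to0$, the angle of the wedge $N_0+N_1$ tends to $\pi/2$. By Lemma 1, $p(n-1)\to1/2$. ∎

### B. Proof of Corollary 2

Let $a\in\partial f_0(x^\star)$. Changing the sign of the $l$th entry of $x^\star$ leaves $f_0$ unchanged, so the subgradient inequality gives $a_lx^\star_l\ge0$.

Each $\ell_q$ normal cone is a ray, and the $\ell_\infty$ normal cone is an $s$-dimensional orthant. All of them lie in the cone generated by the vectors $x_l^\star e_l$. Hence the priors are aligned. The intrinsic volume variables of the constraints sum to $\operatorname{Bin}(r+s,1/2)$, and (8) applies. ∎

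### C. Proof of Corollary 3

Choose $n\ge m$ and vectors $x_a\in\mathbb R^n$ with Gram matrix $(\sigma_{ab})$. We may take $X_a=Gx_a$, where $G$ is a standard Gaussian $m\times n$ matrix. The cones $K_i$ generated by the groups are pairwise acute.

With $K=\sum_iK_i$, the origin lies in the interior of the convex hull exactly when $GK=\mathbb R^m$. The independent groups correspond in the same way to $K=\prod_iK_i$.

If every $K_i$ is a subspace, the groups are already independent. Otherwise neither the sum nor the product is a subspace, by the argument of Lemma 2. Almost surely, $GK=\mathbb R^m$ is equivalent to $\operatorname{range}(G^T)\cap K^\circ=\{0\}$. By the calculation in Lemma 1, this event has probability $2h_{m+1}(K)$, a formula also found in [18]. Apply (5). ∎

### D. Proof of Corollary 4

By continuity, we may assume that the $P_i$ are polytopes. Let $P_\lambda=\prod_i\lambda_iP_i$, take $T$ from (13), and define $T_t$ as in Appendix B.

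A face $F=\prod_iF_i$ of $\prod_iP_i$ has type $\alpha(F)=(\dim F_i)_i$. For $t<1$, let $\gamma_F(t)$ be the external angle of the corresponding face of $T_tP_\lambda$. It does not depend on $\lambda$. Define $J_F$ as in (12), using the direction space of $F$. The face formula for intrinsic volumes gives
$$\mathcal V_j(T_tP_\lambda)=\sum_{\dim F=j}\lambda^{\alpha(F)}\operatorname{vol}(F)J_F(t)\gamma_F(t)=:\sum_{|\alpha|=j}w_\alpha(t)\lambda^\alpha .$$

Formula (11) also holds for polytopes, by applying it to their tangent cones. Insert it into the terms containing $\gamma_F'$, and group these terms by the $(j+2)$-dimensional faces $G$. Each group vanishes by the Euclidean part of Fact 3. Hence
$$\frac d{dt}\mathcal V_j(T_tP_\lambda)=\sum_{\dim F=j}\lambda^{\alpha(F)}\operatorname{vol}(F)J_F'(t)\gamma_F(t).$$
As in Appendix B, $\operatorname{tr}H_F=0$, so $J_F'\le0$. Comparing coefficients in $\lambda$ shows that each $w_\alpha(t)$ is nonincreasing.

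At $t=0$, volumes and external angles factor, so $w_\alpha(0)=\prod_i\mathcal V_{\alpha_i}(P_i)$. As $t\to1$, the body $T_tP_\lambda$ converges to an isometric copy of $\sum_i\lambda_iP_i$ for every $\lambda$. Therefore $w_\alpha(t)\to w_\alpha$, which proves the claim. ∎
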